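# Bayesian Averaging between TAN and Multinets: A Sharp Correlation Bound for Two Classes and Hardness Results for More

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree Augmented Naive Bayes (TAN) uses one dependence tree for all classes, while a multinet gives each class an unrelated tree. In both cases Bayesian model averaging reduces to determinants. We ask whether it stays tractable in between, when the prior rewards each edge shared by two classes with a factor γ > 1. Exact averaging is #P-hard for every such rational γ. With two classes, however, the posterior correlation between any function of one tree and any function of the other is at most (γ−1)/(γ+1), for all data and any number n of attributes. This constant is optimal, and the bound extends to the weighted bases of any two matroids. It yields a randomized two-class classifier that reaches relative error ε with γn³/ε² arithmetic operations, up to logarithmic factors. Assuming NP ≠ RP, three classes admit no fully polynomial approximation scheme for any rational γ > 5. Under the same assumption, as γ decreases to 1, approximability is lost at (2+o(1))/ln γ classes.

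## 1. Introduction

TAN (Friedman, Geiger, & Goldszmidt, 1997) and tree multinets (Chow & Liu, 1968) both extend Naive Bayes with a tree over the attributes. They take opposite views on how the classes are related. TAN does not allow the trees of two classes to differ in a single edge. A multinet does not allow the data of one class to say anything about the tree of another.

Building on (Meila & Jaakkola, 2000), Cerquides and López de Mántaras (2003) integrated over all TAN models in closed form, and called the resulting classifier TBMATAN. They suggested doing the same for the other classifiers based on the Chow–Liu algorithm. For multinets it suffices to apply the formula once per class. Both extremes can therefore be averaged in cubic time.

Often one expects the trees to be similar without being equal. In this paper we ask whether averaging is still tractable under that belief. The closed form is lost, and what replaces it depends on the number of classes.

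Our main result concerns two classes. If each shared edge is rewarded by γ, the total reward ranges from 1 to γⁿ⁻¹. Nevertheless, the two trees are never more correlated than two single edges rewarded by γ can be. Hence resampling each tree in turn converges at a rate bounded in terms of γ alone.

Section 2 fixes the notation and reviews earlier work. Section 3 introduces the prior, states the correlation bound and builds the two-class classifier. Section 4 treats more classes, and section 5 concludes. Appendix A states the published results we use, and appendix B contains the proofs. We report no experiments.

## 2. TAN Models and Multinets

### 2.1 Formalization and Notation

We mostly follow the notation of (Cerquides & López de Mántaras, 2003). There are n ≥ 3 discrete attributes A₁,…,Aₙ and a class C with #C values. A dataset D has N observations, with counts N_{u,v,C}(i,j,c), N_{u,C}(i,c) and N_C(c). An unclassified observation is S = (s₁,…,sₙ). An *edge* e = uv is a pair of attributes, and a *tree* is a spanning tree of the attributes.

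A model consists of class probabilities and, for each class c, a tree T_c with its conditional probability tables. It is a TAN when all the T_c coincide.

Given the trees, we root them arbitrarily and give the parameters the usual independent Dirichlet priors. The positive hyperparameters N′_{u,v,C}(i,j,c) have consistent marginals N′_{u,C}(i,c), N′_C(c) and N′.

An *FPRAS* is a randomized algorithm that has relative error at most ε with probability at least 3/4, and runs in time polynomial in the input size and 1/ε. The failure probability can be reduced by taking medians.

### 2.2 Averaging over a Single Tree

Let G(a,k) = Γ(a+k)/Γ(a), and put

$$g_{u,c}=\prod_i G\big(N'_{u,C}(i,c),N_{u,C}(i,c)\big),\qquad g_{uv,c}=\prod_{i,j}G\big(N'_{u,v,C}(i,j,c),N_{u,v,C}(i,j,c)\big).$$

Define

$$W_{uv,c}=\frac{g_{uv,c}}{g_{u,c}\,g_{v,c}},\qquad h^{S,c}_{uv}=\frac{N'_{u,v,C}(s_u,s_v,c)}{N'_{u,C}(s_u,c)\,N'_{v,C}(s_v,c)},\qquad h_0^{S,c}=\frac1{N'}\prod_u N'_{u,C}(s_u,c). \tag{1}$$

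The *tree distribution* with positive edge weights β gives T probability proportional to ∏_{e∈T} β_e. Its normalization constant is a determinant |Q(β)|. TBMATAN learns by multiplying β_e by ∏_c W_{e,c} and adding the counts to the Dirichlet hyperparameters. It then assigns to (S,c) the probability h₀^{S,c} |Q(βh^{S,c})| / |Q(β)|.

### 2.3 Earlier Work on Coupled Structures

Priors that favor similar structures for related tasks appear in (Niculescu-Mizil & Caruana, 2007), together with heuristic search. Optimizing two trees under a constraint on their overlap takes polynomial time (Lendl, Peis, & Timmermans, 2022). Exact normalization is hard for the related products of determinantal measures (Ohsaka & Matsuoka, 2020).

The closest work concerns the common bases of two matroids, for which an FPRAS was recently found (OpenAI, 2026; Chen & Liu, 2026). Chen and Liu couple two log-concave measures by an overlap penalty. After complementing one tree, our two-class posterior is an instance of their model. That it can be approximated in polynomial time for fixed γ therefore follows from their work, and we do not claim this as new.

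Their main Poincaré inequality (their Theorem 1.14) is proved by a Bochner argument and concerns a chain that changes one element at a time. We determine the optimal rate for the chain that replaces a whole tree, and we know of no earlier statement of this rate. Our local hypothesis is their zero spectral curvature, required both upwards and downwards. Our proof removes one element at a time and routes a flow at each step, a strategy that goes back to (Feder & Mihail, 1992). The new ingredient is the indefinite quadratic inequality carried through the induction.

## 3. Development of the Averaged Classifier with Shared Edges

We first define the prior and show that it can be updated in closed form. We then state the correlation bound and use it to classify.

### 3.1 Coupled Distributions

A *coupled distribution* has hyperparameters β_{e,c} > 0, N′ and γ ≥ 1. Its parameters are distributed as in section 2.1, and its trees according to

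$$P(T_1,\dots,T_{\#C})\ \propto\ \prod_c\prod_{e\in T_c}\beta_{e,c}\ \prod_{c<c'}\gamma^{|T_c\cap T_{c'}|}. \tag{2}$$

For γ = 1 the trees are independent. As γ → ∞ we recover the decomposable distribution over TANs with β_e = ∏_c β_{e,c}.

The *default prior* takes the values used for TBMATAN. These are β_{e,c} = 1 and N′_{u,v,C} = λ/(#C #A_u #A_v), for a fixed rational λ > 0.

### 3.2 Learning and Calculating Probabilities with Coupled Distributions

**Proposition 1.** *Under a coupled distribution,*

$$P(S,c)=h_0^{S,c}\ \mathbb E\prod_{e\in T_c}h_e^{S,c}. \tag{3}$$

*The posterior given D is coupled, with the same γ. It is obtained by multiplying β_{e,c} by W_{e,c} and adding the counts to the Dirichlet hyperparameters.*

The proof is in appendix B.1. Learning thus uses the same counts as TBMATAN. The expectation in equation 3, on the other hand, is hard to compute exactly.

**Theorem 1.** *Fix #C ≥ 2 and a rational γ > 1. Computing the class probabilities P(c | S, D) exactly is #P-hard under polynomial-time Turing reductions, even for binary attributes and the default prior.*

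The proof is in appendices B.5 and B.6.

### 3.3 The Correlation between Two Trees

From now on let

$$\rho=\frac{\gamma-1}{\gamma+1}.$$

**Theorem 2.** *Let #C = 2. Under every coupled distribution, all real functions f and g satisfy*

$$\big|\mathrm{Cov}\big(f(T_1),g(T_2)\big)\big|\ \le\ \rho\,\sqrt{\mathrm{Var}\,f(T_1)\ \mathrm{Var}\,g(T_2)}. \tag{4}$$

*For each n ≥ 3, no smaller constant is valid for all β. The inequality also holds when T₁ and T₂ in equation 2 range over the bases of two arbitrary matroids on a common ground set.*

The proof is in appendix B.2. By Proposition 1, the bound applies to every posterior. It says that revealing one tree explains at most a fraction ρ² of the variance of any feature of the other. For comparison, the general contraction bound of (Birkhoff, 1957), which uses only the range of the reward, gives (γⁿ⁻¹−1)/(γⁿ⁻¹+1).

Let c and c′ be the two classes. Given T_{c′}, the tree T_c follows the tree distribution with weights β_{e,c}, multiplied by γ on the edges of T_{c′}. A *round* for class c draws T_{c′} given T_c, and then a new T_c given T_{c′}.

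By equation 4, each of these two conditional expectations shrinks standard deviations by a factor ρ. This is the standard link between maximal correlation and Gibbs sampling (Liu, Wong, & Kong, 1994). The transition operator 𝖯 of a round therefore satisfies

$$\mathrm{sd}(\mathsf P^t f)\le\rho^{2t}\,\mathrm{sd}(f)\le \exp(-4t/\gamma)\,\mathrm{sd}(f). \tag{5}$$

The second eigenvalue of 𝖯 is the squared maximal correlation. So the infimum of its spectral gap over β is exactly 4γ/(γ+1)².

### 3.4 Putting it all Together

We estimate equation 3 by annealed importance sampling (Neal, 2001). Fix S and c, and write h = h^{S,c}. Let L be the least integer that is at least 2 and at least (n−1) ln(h_max/h_min). Define

$$Y(T)=\prod_{e\in T}(h_e/h_{\min})^{1/L}.$$

*Stage j* is the coupled distribution in which each β_{e,c} is multiplied by h_e^{j/L}.

```
procedure Estimate(S, c, ε)
  repeat ⌈64/ε²⌉ times
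    draw T from the tree distribution with weights β(·,c)
    apply t0 rounds of stage 0 to T
    G = Y(T)
    for j = 1, ..., L-1
      apply t rounds of stage j to T
      G = G · Y(T)
  return h0 · hmin^(n-1) · (average of the values G)
```
*Algorithm 1: Estimating P(S,c) for two classes*

Here t = ⌈(γ/4) ln(15L)⌉ and t₀ = ⌈(γ/4)(n ln γ + ln(650/ε²))⌉.

**Theorem 3.** *Let #C = 2 and 0 < ε < 1. With probability at least 3/4, Algorithm 1 returns P(S,c) with relative error at most ε. It draws*

$$O\big(\gamma\,\varepsilon^{-2}\,(L\ln L+n\ln\gamma+\ln(1/\varepsilon))\big)$$

*trees from tree distributions. For the posterior of the default prior, it can be implemented with γn³/ε² real arithmetic operations, up to factors polylogarithmic in n, N, γ, 1/ε and the numbers of attribute values.*

The proof is in appendix B.3. For fixed γ and ε, classification is thus cubic in n up to logarithms, as it is for TBMATAN.

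## 4. More than Two Classes

Two classes are tractable for every fixed γ. Additional classes can still be handled when the reward is weak.

**Proposition 2.** *Fix #C and a rational γ > 1 with #C < 2/ln γ. Then the class probabilities of coupled distributions admit an FPRAS.*

The proof, in appendix B.4, applies the Gaussian decoupling argument of (Bauerschmidt & Bodineau, 2019). The next theorem shows that some such restriction is needed, and that the constant 2 cannot be increased.

**Theorem 4.** *Consider binary attributes and the default prior, with #C and a rational γ fixed. Unless NP = RP, the class probabilities admit no FPRAS in either of the following cases.*

*(a) #C ≥ 3 and γ > 5.*

*(b) #C ≥ (2+δ)/ln γ and 1 < γ < γ₀(δ). Here δ > 0 is arbitrary and γ₀(δ) > 1 depends only on δ.*

The proof is in appendices B.5 and B.7. The reason for the change at three classes is that a choice of edge in one tree can influence two other trees, so influence can branch. Suitable data then make the posterior simulate an antiferromagnetic Ising model on a graph of degree three. The phase transition of that model falls at γ = 5.

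## 5. Conclusions and Future Work

We have studied a family of conjugate priors that joins multinets to TAN. Exact averaging is easy at both ends and #P-hard at every rational point in between. For two classes, the correlation between the trees is at most (γ−1)/(γ+1), and this bound is optimal. It leads to a simple classifier whose cost is nearly linear in γ. For more classes even approximation can be hard, and we have located the boundary asymptotically as γ decreases to 1.

We have not located the boundary for a fixed number of classes. For three classes our results leave exp(2/3) ≤ γ ≤ 5 open. It would also be useful to know whether equation 5 has an analogue for relative entropy, which would shorten the initial t₀ rounds. An empirical comparison with TBMATAN remains to be done.

## Appendix A. Preliminaries

### A.1 Tree Distributions

By the matrix tree theorem, Σ_T ∏_{e∈T} β_e = |Q(β)|, where Q(β) is the weighted Laplacian with its last row and column removed.

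Under a tree distribution, the indicators of distinct edges have nonpositive covariance (see Feder & Mihail, 1992).

On a weighted graph with m edges, a tree can be sampled within total variation distance δ using O(m log m log(m/δ)) operations (Anari, Liu, Oveis Gharan, Vinzant, & Vuong, 2021).

### A.2 Log-Concave Integration

Suppose that F: ℝ^d → ℝ satisfies aI ⪯ ∇²F ⪯ bI with a > 0. Given its minimizer and access to F and ∇F, the integral of exp(−F) can be estimated with relative error ε and probability 3/4 in time polynomial in d, b/a and 1/ε (Ge, Lee, & Lu, 2020).

### A.3 Hard Problems and Gadgets

Counting perfect matchings in bipartite graphs is #P-hard (Valiant, 1979). For some constant ε₀ > 0, approximating the size of a maximum cut of a cubic graph with relative error ε₀ is NP-hard (Alimonti & Kann, 2000).

For a graph G, let Z_B(G) = Σ_σ B^{cut(σ)}. Here σ assigns ±1 to the vertices, and cut(σ) counts the edges whose ends receive different signs. We use the following case of (Sly & Sun, 2012, section 4, in particular Proposition 4.2), keeping only terminals on one side of their gadget.

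*For every B > 3 there is m ∈ (0,1) with the following property. For every k there are a bipartite graph G of maximum degree 3, a set of k terminal vertices of degree at most 2, and a function Y(σ) ∈ {±1} such that, under the law proportional to B^{cut(σ)}:*

- *each value of Y has probability at least 1/3;*
- *given Y, each configuration of the terminals has probability within a factor 2 of its probability under independent signs of mean mY.*

We also use the phase transition of the Curie–Weiss model (Ellis, 1985). Let X be the sum of ℓ signs whose joint law is proportional to exp(b_ℓX²/(2ℓ)). If ℓ → ∞ and b_ℓ → b > 1, then |X|/ℓ converges in probability to a positive constant.

## Appendix B. Detailed Development

### B.1 Learning and Calculating Probabilities

Fix the trees, root them, and integrate out the parameters. Put g_c = G(N′_C(c), N_C(c)). The class variable contributes ∏_c g_c / G(N′,N). The root r of T_c contributes g_{r,c}/g_c, and each arc u → v contributes g_{uv,c}/g_{u,c}. Every attribute other than the root is the head of exactly one arc. Hence

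$$P(D\mid T_1,\dots,T_{\#C})=\frac{\prod_{u,c}g_{u,c}}{G(N',N)}\ \prod_c\prod_{e\in T_c}W_{e,c}.$$

Multiplying by equation 2 gives the posterior of the trees. The Dirichlet distributions are updated by adding the counts. Applying the same formula to the single observation (S,c) and averaging over the trees gives equation 3. ∎

### B.2 The Correlation Bound

#### B.2.1 A More General Statement

Let E be a finite set. For x ∈ {0,1}^E, write xⁱ for x with bit i flipped, and x^{ij} for x with bits i and j flipped. Call a positive function μ on {0,1}^E *locally log-concave* if

$$\mu(x)\sum_{i\ne j}z_iz_j\,\mu(x^{ij})\ \le\ \Big(\sum_i z_i\,\mu(x^i)\Big)^2 \tag{6}$$

for every x, every b ∈ {0,1} and every real vector z supported on {i : x_i = b}. Sums over i ≠ j run over ordered pairs.

**Theorem 5.** *Let μ and ν be positive and locally log-concave, and let 1 ≤ γ_e ≤ γ for all e ∈ E. Under the law proportional to μ(x)ν(y)∏_e γ_e^{x_e y_e}, all real functions f and g satisfy*

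$$|\mathrm{Cov}(f(x),g(y))|\le\rho\sqrt{\mathrm{Var}\,f(x)\ \mathrm{Var}\,g(y)}.$$

We may assume that f and g have mean zero. By rescaling and changing signs, it is enough to prove

$$\mathbb E\,[\,2fg-\rho f^2-\rho g^2\,]\le0. \tag{7}$$

#### B.2.2 An Indefinite Quadratic Form

Let V be a real vector space with basis a₀, a₁, b₀, b₁. Define a symmetric bilinear form by

$$\langle a_s,a_t\rangle=\langle b_s,b_t\rangle=\begin{cases}\gamma-1&s=t\\0&s\ne t\end{cases}\qquad\qquad\langle a_s,b_t\rangle=\begin{cases}1&s=t\\\gamma&s\ne t\end{cases}$$

and write q(w) = ⟨w,w⟩. Let V₀ be the span of a₀−b₁ and a₁−b₀. Then q ≤ 0 on V₀, because

$$q\big(\alpha(a_0-b_1)+\eta(a_1-b_0)\big)=-2(\alpha+\eta)^2. \tag{8}$$

We encode f and g in the vector

$$\xi(x,y)=(f-\rho g)(a_0+a_1)+(g-\rho f)(b_0+b_1).$$

With κ = (γ+1)(1−ρ²) > 0, direct calculation gives

$$\langle a_s,\xi\rangle=\kappa\,g(y),\qquad\langle b_t,\xi\rangle=\kappa\,f(x),\qquad q(\xi)=2\kappa\,(2fg-\rho f^2-\rho g^2). \tag{9}$$

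Since 𝔼ξ = 0, equation 7 is equivalent to 𝔼q(ξ) ≤ q(𝔼ξ).

#### B.2.3 The Inequality Carried by the Induction

Number the elements of E as 1,…,|E|. A *prefix* ω of length ℓ specifies the 2ℓ bits x_e, y_e with e ≤ ℓ. For a function φ of (x,y), put

$$[\varphi](\omega)=\sum_{(x,y)\text{ extending }\omega}\mu(x)\,\nu(y)\prod_{e>\ell}\gamma_e^{x_ey_e}\ \varphi(x,y),$$

and let m = [1], which is positive.

For a bit i of ω, let ε_i = a_s if it is an x-bit of value s, and ε_i = b_t if it is a y-bit of value t. For z ∈ ℝ^{2ℓ} define

$$X(\omega,z)=[\xi](\omega)+\sum_i z_i\,m(\omega^i)\,\epsilon_i,$$

$$\Phi(\omega,z)=[q(\xi)](\omega)+2\sum_i z_i\,\langle\epsilon_i,[\xi](\omega^i)\rangle+\sum_{i\ne j}z_iz_j\,m(\omega^{ij})\,\langle\epsilon_i,\epsilon_j\rangle.$$

We prove by downward induction on ℓ that

$$\Phi(\omega,z)\ \le\ \frac{q(X(\omega,z))}{m(\omega)}\qquad\text{for all }\omega\text{ and }z. \tag{10}$$

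The case ℓ = 0 is the required inequality 𝔼q(ξ) ≤ q(𝔼ξ).

For ℓ = |E| we have m = μν and [φ] = mφ. By equation 9, ⟨ε_i, ξ(ωⁱ)⟩ = ⟨ε_i, ξ(ω)⟩. The terms of degree 0 and 1 in z therefore cancel, leaving

$$\frac{q(X)}{m}-\Phi=\sum_{i,j}z_iz_j\,\langle\epsilon_i,\epsilon_j\rangle\left(\frac{m(\omega^i)\,m(\omega^j)}{m(\omega)}-\mathbf 1_{i\ne j}\,m(\omega^{ij})\right).$$

For an x-bit paired with a y-bit, the parenthesis is zero. For two x-bits, or two y-bits, of different values, the inner product is zero. Four groups of terms remain, one for each basis vector of V. Each group is nonnegative by equation 6.

#### B.2.4 Summing Out One Element

Assume equation 10 for length ℓ+1. Fix ω of length ℓ and z ∈ ℝ^{2ℓ}, and let e = ℓ+1.

The values p = (s,t) of (x_e,y_e) are the corners of a square. Write

$$p'=(1-s,\,t),\qquad p''=(s,\,1-t),\qquad\bar p=(1-s,\,1-t),\qquad k_p=\gamma_e^{st},\qquad\chi_p=\langle a_s,b_t\rangle.$$

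Let m_p, X_p and Φ_p be the values of m, X and Φ at the prefix (ω,p) with the vector (z,0,0). Their values at (ω,z) are

$$m=\sum_pk_pm_p,\qquad X=\sum_pk_pX_p,\qquad\Phi=\sum_pk_p\Phi_p.$$

**Applying the hypothesis.** Take two numbers u₀, u₁ and four numbers v_p, to be chosen later. Equation 10 at (ω,p), with the vector (z,u_s,v_p), reads

$$\Phi_p+2u_s\langle a_s,X_{p'}\rangle+2v_p\langle b_t,X_{p''}\rangle+2u_sv_p\,m_{\bar p}\,\chi_p\ \le\ \frac{q(X_p+O_p)}{m_p}, \tag{11}$$

where O_p = u_s m_{p′} a_s + v_p m_{p″} b_t. Define also

$$I_p=\alpha_p\,a_{1-s}+\eta_p\,b_{1-t},\qquad\alpha_p=\frac{k_{p'}\,u_{1-s}}{k_p},\qquad\eta_p=\frac{k_{p''}\,v_{p''}}{k_p}.$$

Reindexing the sums shows that

$$\sum_pk_p\big(u_s\langle a_s,X_{p'}\rangle+v_p\langle b_t,X_{p''}\rangle\big)=\sum_pk_p\langle I_p,X_p\rangle,\qquad\sum_pk_pO_p=\sum_pk_pm_pI_p.$$

Put R_p = X_p + O_p − m_pI_p, so that Σ_p k_pR_p = X. Multiplying equation 11 by k_p, summing over p and completing the square gives

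$$\Phi\ \le\ \sum_pk_p\,\frac{q(R_p)}{m_p}+H, \tag{12}$$

$$H=\sum_pk_p\big(2\langle I_p,O_p\rangle-m_p\,q(I_p)-2u_sv_p\,m_{\bar p}\,\chi_p\big).$$

**The remainder H is nonpositive.** Since ⟨a₀,a₁⟩ = ⟨b₀,b₁⟩ = 0,

$$k_p\langle I_p,O_p\rangle=k_{p'}\,u_{1-s}\,v_p\,m_{p''}\,\chi_{p'}+k_{p''}\,u_s\,v_{p''}\,m_{p'}\,\chi_{p''}.$$

Sum over p and substitute p″ for p. Opposite corners have the same χ, so we obtain

$$\sum_pk_p\langle I_p,O_p\rangle=\sum_pk_p\big(m_p\,\chi_p\,o_p\,\alpha_p\eta_p+u_sv_p\,m_{\bar p}\,\chi_p\big),\qquad o_p=\frac{k_p\,k_{\bar p}}{k_{p'}\,k_{p''}}.$$

Also q(I_p) = (γ−1)(α_p²+η_p²) + 2χ_pα_pη_p. Hence

$$H=-\sum_pk_pm_p\Big((\gamma-1)(\alpha_p^2+\eta_p^2)+2\chi_p(1-o_p)\,\alpha_p\eta_p\Big).$$

If s = t, then |χ_p(1−o_p)| = γ_e−1. If s ≠ t, it equals γ(1−1/γ_e). Both values are at most γ−1. So H ≤ 0 for every choice of u and v.

**Choosing u and v.** We want R_p − m_pX/m ∈ V₀ for all p. Equivalently, we want

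$$k_p\,(m_pI_p-O_p)\ \equiv\ k_p\,(X_p-m_pX/m)\pmod{V_0}. \tag{13}$$

The right sides sum to zero. The quotient V/V₀ has basis a₀, a₁, and b_t ≡ a_{1−t}.

Fix σ ∈ {0,1}. The a_σ coordinate of the left side is the net inflow at p of the following flow on the square:

- each corner p with s = σ sends k_p m_{p′} u_σ to p′;
- each corner p with t = 1−σ sends k_p m_{p″} v_p to p″.

All the coefficients are positive. We choose u_σ so that the required total crosses from the side s = σ to the side s = 1−σ. The two values v_{(s,1−σ)} then distribute the inflow correctly within each side. The cases σ = 0 and σ = 1 use disjoint unknowns, so equation 13 has a solution.

For this solution R_p = m_p(X/m + w_p) with w_p ∈ V₀. Since Σ_p k_pR_p = X, we have Σ_p k_pm_pw_p = 0. Equations 12 and 8 now give

$$\Phi\ \le\ \frac{q(X)}{m}+\sum_pk_pm_p\,q(w_p)\ \le\ \frac{q(X)}{m}.$$

This completes the induction and proves Theorem 5. ∎

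#### B.2.5 Back to Trees

Take a matroid on E with rank function rk and rank r, and positive weights β. We use the random cluster relaxation, as in (Brändén & Huh, 2020). For 0 < δ < 1, put

$$\mu_\delta(x)=\delta^{d(x)}\prod_e\beta_e^{x_e},\qquad d(x)=|x|+r-2\,\mathrm{rk}(x).$$

Here d ≥ 0, with equality exactly on the bases.

For distinct i and j outside x, the ratio μ_δ(x)μ_δ(x^{ij}) / (μ_δ(xⁱ)μ_δ(xʲ)) is δ² if i and j are parallel after contracting x. Otherwise it is 1. Put ζ_i = z_iμ_δ(xⁱ). For b = 0, the right side of equation 6 minus the left side is

$$\delta^2\sum_i\zeta_i^2+(1-\delta^2)\sum_K\Big(\sum_{i\in K}\zeta_i\Big)^2\ \ge0,$$

where K runs over the parallel classes, with loops counted as singletons.

The value d(x) is unchanged if we complement x and pass to the dual matroid. So the case b = 1 is the case b = 0 for the dual, with weights 1/β. Thus μ_δ is locally log-concave.

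Apply Theorem 5 to two such functions and let δ → 0. This proves equation 4 for any two matroids, and in particular for trees.

For optimality, use the same weights in both classes. Give weight M to A₁A₂ and to A₁A_v for v ≥ 4. Give weight 1 to A₁A₃ and A₂A₃, and weight 1/M to all other edges. As M → ∞, each tree consists of the heavy edges and one of the two edges of weight 1. Each of the two choices is uniform, and they agree with probability γ/(γ+1). Their correlation therefore tends to ρ. This proves Theorem 2. ∎

### B.3 Analysis of Algorithm 1

In this subsection e denotes Euler's number, so 1 ≤ Y ≤ e. Let π_j be the law of T_c at stage j, let 𝖯_j be the operator of a round at that stage, and let r_j = 𝔼_{π_j}Y.

We have π_{j+1} = π_jY/r_j and 1 ≤ r₀ ≤ … ≤ r_L ≤ e. The expectation in equation 3 equals h_min^{n−1} ∏_{j<L} r_j.

Suppose first that the tree used at stage 0 has law exactly π₀. Weighting π_j by Y gives r_jπ_{j+1}, and 𝖯_{j+1} preserves π_{j+1}. By induction, 𝔼G = ∏_{j<L} r_j.

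For the second moment, define

$$\varphi_L=1,\qquad\varphi_j=\mathsf P_j^{\,t}\big((Y/r_j)^2\,\varphi_{j+1}\big).$$

Let a_j and s_j be the mean and standard deviation of φ_j under π_j. The Markov property gives 𝔼G²/(𝔼G)² = a₀. Changing measure from π_j to π_{j+1}, and using equation 5 with the chosen t, we get

$$a_j=\mathbb E_{\pi_{j+1}}\big[(Y/r_j)\,\varphi_{j+1}\big]\le\frac{r_{j+1}}{r_j}\,a_{j+1}+e\,s_{j+1},$$

$$s_j\le\frac1{15L}\Big(\mathbb E_{\pi_{j+1}}\big[(Y/r_j)^3\varphi_{j+1}^2\big]\Big)^{1/2}\le\frac{a_{j+1}+s_{j+1}}{3L}.$$

It follows that

$$a_j+3s_j\le\frac{r_{j+1}}{r_j}\Big(1+\frac1L\Big)(a_{j+1}+3s_{j+1}).$$

Multiplying these inequalities gives a₀ ≤ e². By Chebyshev's inequality, the average of the runs has relative error above ε with probability less than 1/10.

The actual initial draw has density at most γⁿ⁻¹ with respect to π₀. Since 𝖯₀ is reversible, equation 5 applies to this density. After t₀ rounds, the total variation distance from π₀ is at most ε²/650. There are at most 65/ε² runs, so this adds at most 1/10 to the failure probability. The remaining 1/20 allows every draw to be made with the sampler of appendix A.1, at a cost of n² times logarithmic factors.

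Finally, suppose the attributes have at most k values. Under the default prior, every posterior Dirichlet hyperparameter lies between λ/(2k²) and N+λ. By equation 1, L = O(n log(k(N+2))). This proves Theorem 3. ∎

### B.4 Weak Rewards

Equation 3 is h₀ times a ratio of two normalization constants of equation 2, so it is enough to approximate such a constant Z. Writing 1_T for the indicator vector of T, we have

$$2\sum_{c<c'}|T_c\cap T_{c'}|=\Big\|\sum_c\mathbf 1_{T_c}\Big\|^2-\#C\,(n-1).$$

Let ζ have independent centered Gaussian coordinates of variance ln γ, one per edge. Then

$$Z=\gamma^{-\#C(n-1)/2}\ \mathbb E\prod_c\big|Q(\beta_{\cdot,c}\exp\zeta)\big|.$$

The Hessian of ln|Q(β exp ζ)| is the covariance matrix of the edge indicators under a tree distribution. Its rows sum to zero, its off-diagonal entries are nonpositive, and its diagonal entries are at most 1/4. Its eigenvalues therefore lie in [0,1/2].

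So the negative logarithm of the integrand has Hessian between (1/ln γ − #C/2)I and I/ln γ. The lower bound is positive by assumption. Gradient descent finds the minimizer, and appendix A.2 gives Proposition 2. ∎

### B.5 Encoding Block Systems in Datasets

A *block system* 𝓑 consists of a finite set J and, for each class, a possibly empty family of disjoint nonempty subsets of J, called blocks. A *choice* picks one element from every block. If m_j blocks pick j, define

$$Z(\mathcal B)=\sum_{\text{choices}}\ \prod_{j\in J}\gamma^{m_j(m_j-1)/2}.$$

**Lemma 1.** *Fix #C ≥ 2 and a rational γ > 1, and consider binary attributes with the default prior. Exact class probabilities allow Z(𝓑) to be computed exactly in polynomial time. An FPRAS for the class probabilities gives an FPRAS for Z(𝓑).*

**Proof.** Take a block B of some class c, and enlarge it by a new element d. In the enlarged system, with choices weighted as in Z, the element d is picked with probability

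$$p=\frac{Z(\mathcal B-B)}{Z(\mathcal B)+Z(\mathcal B-B)}. \tag{14}$$

We show how to obtain p from one classification. Below, J and the blocks refer to the enlarged system.

*The trees.* Use n = 2|J|+1 attributes: a root o, and a pair u_j, v_j for each j ∈ J. For each class a, form a forest F_a as follows. Join o to every u_j, and to every v_j such that j is in no block of class a. For each block of class a, join its attributes v_j by a path.

Give score w_a = 2 to the edges of F_a. Give score 1 to u_jv_j when j is in a block of class a. Give score 0 to all other edges.

Call a tree *optimal* for class a if it has maximum total score. The optimal trees consist of F_a and one edge u_jv_j per block. No F_a contains an edge u_jv_j. Hence, on tuples of optimal trees, the reward in equation 2 is a constant times ∏_j γ^{m_j(m_j−1)/2}.

*The data.* Take n nonconstant columns of a Sylvester–Hadamard matrix of order M, where n < M ≤ 2n. In this table of signs, each pair of columns shows its four combinations equally often. Overwriting column v with column u makes the pair uv always agree, and leaves the counts of every other pair unchanged.

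For class a, take w_a(uv) such modified tables for every edge uv. Add unmodified tables until there are K = 3n tables in all. Repeat all the data t times. Put

$$\Delta=tM/4,\qquad\Lambda=K\Delta+\lambda/(4\,\#C),\qquad\kappa=\Delta/\Lambda.$$

For t above a constant, 1/(K+1) ≤ κ ≤ 1/K. The posterior hyperparameter of the cell (s_u,s_v) in class a is Λ + w_a(uv)Δs_us_v. The single-attribute counts are equal for all attributes, values and classes.

By equation 1, W_{e,a} is a common constant times ψ(w_a(e))², where ψ(w) = Γ(Λ+wΔ)Γ(Λ−wΔ). For w = 0 and w = 1,

$$\frac{\psi(w+1)}{\psi(w)}=\prod_{i=0}^{\Delta-1}\frac{\Lambda+w\Delta+i}{\Lambda-(w+1)\Delta+i}\ \ge\ (1+\kappa)^\Delta\ \ge\ 2^{\Delta/(K+1)}.$$

The optimal trees of a class all have the same weight. Every other tree admits an exchange that raises a score, so its weight is smaller by at least this factor. There are at most n^{n#C} tuples of trees, and their rewards lie between 1 and γ^{n(#C)²}. For any b, a value of t polynomial in n and b therefore makes all trees optimal with posterior probability at least 1−2⁻ᵇ.

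*The query.* Set v_d = −1 and all other attributes to +1. By equation 3, the probability of class a is proportional to

$$\mathbb E\prod_{uv\in T_a}\big(1+\kappa\,w_a(uv)\,s_us_v\big).$$

The product always lies in [1/3,2]. For a ≠ c it takes a single known value on optimal trees. For a = c it takes a known value, multiplied by (1−κ)/(1+κ) when d is picked.

So the odds of c against another class equal a known number times 1 − 2κp/(1+κ), up to relative error O(2⁻ᵇ). Class probabilities with small relative error ε thus determine p with additive error O(n(ε+2⁻ᵇ)).

*Recovering Z.* The ratio Z(𝓑)/Z(𝓑−B) lies between 1 and |J|γ^{#C−1}. Equation 14 therefore gives it with relative error O(n²(ε+2⁻ᵇ)). Remove the O(n) blocks one at a time, ending with the empty system, for which Z = 1. The product of the ratios gives Z(𝓑) with relative error O(n³(ε+2⁻ᵇ)), whenever this bound is small. This proves the claim about the FPRAS.

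Finally, Z(𝓑) is a rational number of polynomial length with a known denominator, a power of the denominator of γ. With ε = 0 and b polynomially large, rounding recovers it exactly. ∎

### B.6 Hardness of Exact Averaging

Take a bipartite graph with k vertices on each side, and let its edges be elements of J. The edges at each left vertex form a block of class 1, and the edges at each right vertex form a block of class 2. Pad every block to size d ≥ k with elements used nowhere else.

Expanding ∏_j (1+(γ−1)·1[m_j=2]) gives

$$Z=\sum_{\text{matchings }M}(\gamma-1)^{|M|}\,d^{\,2(k-|M|)}.$$

This is a polynomial of degree k in d², so its values at d = k,…,2k determine it. Its constant term is (γ−1)ᵏ times the number of perfect matchings. Lemma 1 and appendix A.3 now prove Theorem 1. ∎

### B.7 Hardness of Approximation

Both cases follow the reduction from maximum cut of (Sly & Sun, 2012). Let H be a cubic graph with |H| vertices, and color its edges properly with five colors by the greedy method. We will construct in polynomial time a block system satisfying

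$$\big|\ln Z-\alpha|H|-k\,\mathrm{maxcut}(H)\ln R\,\big|\ \le\ 3|H|. \tag{15}$$

Here k is a fixed integer, α does not depend on H, and R > 1 depends on neither H nor k.

Since maxcut(H) ≥ 3|H|/4, a factor 2 approximation of Z gives the maximum cut with relative error O(1/(k ln R)). For a large enough k this is below ε₀. By Lemma 1, an FPRAS for the class probabilities would then give NP ⊆ BPP, and hence NP = RP.

#### B.7.1 Three Classes

Let G′ be a graph of maximum degree 3 with a proper edge coloring in three colors. Its vertices are elements of J, and an edge of color c is a block of class c.

Whenever a vertex v misses color c, add a new element d, a block {v,d} of class c, and a block {d} of another class. Every vertex of G′ now lies in three blocks.

The sum Σ_j m_j is the same for all choices. Up to an explicit factor, we may therefore multiply the weight of each element by γ^{1−m_j}. The weights for m_j = 0, 1, 2, 3 become γ, 1, 1, γ. Each new element d has m_d ∈ {1,2}, and so has weight 1.

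Choose r > 0 with r+1/r = γ+1. The four weights equal

$$\frac{r^{m_j}+r^{3-m_j}}{r+r^2}.$$

Expand this expression at each vertex of G′, using a sign σ_v to select the term. The sum over choices then factors over the blocks. A block {v,d} contributes 1+r. An edge contributes 2r if its signs agree, and r²+1 if they differ. Thus Z is an explicit factor times Z_B(G′), where

$$B=\frac{r^2+1}{2r}=\frac{\gamma+1}2.$$

We have B > 3 exactly when γ > 5.

It remains to construct G′. Take the gadget G of appendix A.3 with 5k terminals, split into five groups of size k. By König's theorem, G has a proper edge coloring in three colors.

Use one colored copy of G for each vertex of H. For an edge uv of H with color i, join each terminal of group i in copy u to the same terminal in copy v. The two ends miss the same colors, so the coloring extends to the new edges.

Put τ = (B−1)/(B+1). A new edge with signs σ and σ′ has weight proportional to 1−τσσ′. Under independent copies of the gadget, conditioned on the values Y_u, the expected product of these factors is within a factor 2^{|H|} of

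$$\prod_{uv\in H}(1-\tau m^2\,Y_uY_v)^k.$$

The average of this expression over Y lies between its maximum and 3^{−|H|} times its maximum. All the factors we have omitted have logarithm proportional to |H|. Equation 15 follows with R = (1+τm²)/(1−τm²). Any further classes receive no blocks. This proves Theorem 4(a). ∎

#### B.7.2 Many Classes

Here the gadget is a mean-field model, as in (Galanis, Kalavasis, & Kandiros, 2024). Put g = ln γ and ℓ = ⌈(2+δ/2)/g⌉.

For each vertex v of H, take two elements v⁺ and v⁻. Make {v⁺,v⁻} a block in each of the first ℓ classes.

Reserve k further classes for each of the five colors. For each edge uv of H, put the *linking blocks* {u⁺,v⁺} and {u⁻,v⁻} in all k classes of its color. For fixed k and small g, the number of classes used satisfies ℓ+5k ≤ (2+δ)/g.

Every element lies in ℓ+3k blocks. Put D_j = 2m_j − (ℓ+3k). Since Σ_j m_j is constant, the weight of a choice is proportional to exp((g/8)Σ_j D_j²).

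Among the ℓ blocks {v⁺,v⁻}, let X_v be the number that pick v⁺ minus the number that pick v⁻. Then D_{v±} = ±X_v + U_v^±, where U_v^± comes from the linking blocks and |U_v^±| ≤ 3k. Therefore

$$\frac g8\sum_jD_j^2=\frac g4\sum_vX_v^2+\frac g4\sum_vX_v\,(U_v^+-U_v^-)+\mathrm{Err},\qquad0\le\mathrm{Err}\le\tfrac94\,gk^2|H|.$$

For small g we have Err ≤ |H|. Drop this term and sum over the linking blocks. Up to a factor whose logarithm is proportional to |H|, we obtain

$$\mathbb E\prod_{uv\in H}\cosh\big(g(X_u-X_v)/4\big)^{2k}. \tag{16}$$

Here the X_v are independent Curie–Weiss sums with b_ℓ = gℓ/2. As g → 0 we have b_ℓ → 1+δ/4. By appendix A.3, the bounded variable g|X_v| converges in probability to a constant x > 0 that depends only on δ.

Let Y_v be the sign of X_v, chosen by a fair coin when X_v = 0. These signs are uniform and independent of the absolute values |X_v|. Put R = cosh²(x/2). Since ln cosh is 1-Lipschitz, the logarithm of the product in equation 16 differs from k·cut(Y)·ln R by at most

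$$\sum_v\theta_v,\qquad\theta_v=2k\,\big|\,g|X_v|-x\,\big|.$$

For fixed k, bounded convergence gives 𝔼exp(±θ_v) → 1 as g → 0. For small g, this error therefore changes the logarithm of equation 16 by at most |H|. Replacing the average over Y by the maximum changes it by at most |H| ln 2.

This gives equation 15. We choose k first, depending only on δ, and then choose γ₀ close enough to 1. This proves Theorem 4(b). ∎
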